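# The price of self-calibration in uniform bounds on the $k$-family-wise error rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform bound on the $k$-family-wise error rate ($k$-FWER) needs one threshold for each $k$ in a set $\mathcal K$. The permutation methods of Meinshausen and of De Bie and Shawe-Taylor learn the shape of this threshold curve from the data being tested. False hypotheses then influence the thresholds applied to true ones, and the usual argument for strong control breaks down. We determine what it costs to restore control. For rank sum statistics on $n$ independent samples, it suffices to raise every threshold by a margin of order $n^{-1/6}(1+\log\max\mathcal K)^{1/3}$, up to logarithmic factors in $n$. This margin does not depend on the number of hypotheses, on their dependence, or on the number and strength of the false ones. A matching lower bound shows that a margin of smaller order can leave an error probability close to one. We also obtain an oracle inequality under arbitrary dependence, for up to $e^{o(n)}$ hypotheses.

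## 1 Introduction

A gene expression study measures many genes in a few tissue samples, and asks which genes are related to the tissue type, or label. Some false rejections can usually be tolerated, but how many is best decided after seeing the results. One therefore wants thresholds $\sigma(k)$ such that, with high probability and for all $k\in\mathcal K$ at once, fewer than $k$ unrelated genes exceed $\sigma(k)$.

Permuting the labels suggests a natural choice. For each $k$, take an upper quantile of the permutation distribution of the $k$th largest statistic. Then tune the common quantile level until only a proportion $p$ of the permutations crosses the resulting curve. We call this *self-calibration*. It is the method of Meinshausen [15] and of De Bie and Shawe-Taylor [5], who let the user restrict $\mathcal K$.

The difficulty is that the curve is computed from all genes, including those that carry information about the labels. Such genes could lower the curve exactly where the unrelated genes happen to be extreme. Later work noticed this gap and avoided it by fixing the shape of the curve in advance [2, 11].

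In this paper we show that the learned curve can be kept. Raising it by about $n^{-1/6}$ restores control, however many genes there are, and the exponent $1/6$ cannot be improved. The quantity that has to be restricted is the largest element of $\mathcal K$.

The proof rests on a dichotomy. If the largest permuted statistic is typically moderate, the permutation distribution hardly depends on the data. If it is typically large, the top $k$ statistics nearly coincide, and the learned curve is flat. In both cases the curve is close to a member of an ordered family that does not depend on the observed data.

## 2 Multiple hypothesis testing with self-calibrated thresholds

The labels $y\in\{0,1\}^n$ are fixed, with mean $\bar y$ and $\theta=\min(\bar y,1-\bar y)>0$. The genes are indexed by a finite set $A$ of any size. The data $X=(X_1,\dots,X_n)$ consist of independent vectors in $\mathbb R^A$. For an unknown set $A_0\subseteq A$ of null genes, the subvectors $(X_{i\alpha})_{\alpha\in A_0}$ have the same distribution for all $i$. Nothing else is assumed. In Sections 2–7, $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $\theta$.

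Let $h(u,v)=\operatorname{sgn}(u-v)$, which gives the Wilcoxon rank sum statistic with midranks. For data in $[0,1]$ we also allow $h(u,v)=u-v$, which gives the difference of means. For a rearrangement $Y$ of $y$, write $\tilde Y_i=Y_i-\bar y$ and

$$s_{\alpha i}(x)=\frac1n\sum_{l}h(x_{i\alpha},x_{l\alpha}),\qquad z_\alpha(x,Y)=\frac1{\sqrt n}\sum_i\tilde Y_i\,s_{\alpha i}(x).$$

With balanced labels and no ties, the Wilcoxon statistic has null variance about $1/12$ on this scale.

The pattern functions are either $\pi_\alpha=z_\alpha$ or $\pi_\alpha=|z_\alpha|$, and $\pi_{(k)}$ is the $k$th largest of them. Note that $|s_{\alpha i}|\le1$ and $\sum_i s_{\alpha i}=0$. Swapping two labels, or replacing one sample, changes every $z_\alpha$, and hence every $\pi_{(k)}$, by at most $2/\sqrt n$.

From now on $Y$ is a uniform rearrangement of $y$, independent of $X$. We write $P_Y$ for probability over $Y$ with the data fixed. We write $P_m$ for the empirical distribution of $Y$ over a sample $G_m$ of $m$ independent uniform permutations. The upper $\lambda$-quantile of a variable $Z$ is $\min\{t:P(Z>t)\le\lambda\}$. For $\pi_{(k)}$, it is denoted by $\hat q_k(\lambda)$ under $P_m$, by $q_k^X(\lambda)$ under $P_Y$, and by $q_k(\lambda)$ under the joint law of $(X,Y)$. Only the last is deterministic.

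**Definition 1 (Self-calibration).** Fix $p\in(0,1/2]$, a set $\mathcal K\subseteq\{1,\dots,|A|\}$ and a tolerance $\tau\ge0$. Call $\lambda\in(0,p]$ *admissible* if

$$P_m\big(\exists k\in\mathcal K:\ \pi_{(k)}>\hat q_k(\lambda)+\tau\big)\le p.$$

Put $\sigma(X,k)=\hat q_k(\hat\lambda)+\tau$, where $\hat\lambda$ is an admissible value giving the lowest thresholds.

For $\tau=0$ this is the rule of [5, Section 8], up to the treatment of ties. A positive tolerance will be useful only in Section 7.

Let $\kappa=|\mathcal K|$. For the Wilcoxon statistic, which has at most $n^2$ possible values, let instead $\kappa=\min(|\mathcal K|,n^2)$. For each $\lambda$ there are at most $\kappa$ distinct thresholds. Among indices sharing a threshold, only the smallest matters for admissibility. By the union bound $\lambda_0=p/\kappa$ is admissible, so we may take $\hat\lambda\in[\lambda_0,p]$.

Besides the inequalities of Hoeffding and Azuma, we use the following standard facts, in which $L\ge1$.

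* **(F1)** If $f(X,Y)$ changes by at most $2/\sqrt n$ under a swap of labels or the replacement of a sample, then $P(|f-Ef|>C\sqrt L)\le e^{-L}$ [3, 14].
* **(F2)** If a martingale $M$ starts at zero, has increments bounded by one and has predictable variation $\langle M\rangle$, then $P(|M|>2\sqrt{VL}+2L,\ \langle M\rangle\le V)\le2e^{-L}$ [10].
* **(F3)** On a nested family of events, $|P_m-P_Y|\le\eta$ uniformly, except with probability $2e^{-2m\eta^2}$ [13].
* **(F4)** If $Y^*$ arises from $Y$ by swapping two independent uniform positions, then $\operatorname{Var}f(Y)\le\frac n4E(f(Y)-f(Y^*))^2$ [7].
* **(F5)** For independent fair signs $e_i$, $\ell$-Lipschitz maps $\varphi_i$ and a finite set $\mathcal V\subset\mathbb R^n$, we have $E\max_{v\in\mathcal V}\sum e_i\varphi_i(v_i)\le\ell\,E\max_{v\in\mathcal V}\sum e_iv_i$ [3, Chapter 11].

## 3 Randomisation with the data held fixed

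In this section the data $x$ are arbitrary and only the labels are random. We first show that a small change of level moves a permutation quantile only slightly.

**Lemma 1.** *For $0<\lambda'<\lambda\le3/4$,*

$$q_k^x(\lambda')-q_k^x(\lambda)\le\frac6{\sqrt n}+6\sqrt{\frac{\lambda-\lambda'}{\lambda'}}.$$

*Proof.* Put $t=q_k^x(\lambda)$ and suppose that $6/\sqrt n\le w<q_k^x(\lambda')-t$. Then $P_Y(\pi_{(k)}\le t)\ge1/4$ and $P_Y(\pi_{(k)}>t+w)>\lambda'$. The window $(t,t+w]$ has probability at most $\lambda-\lambda'$.

Let $\varphi$ rise linearly from $0$ at $t+2/\sqrt n$ to $1$ at $t+w-2/\sqrt n$, and be constant on either side. Its slope is at most $3/w$. A swap can change $\varphi(\pi_{(k)})$ only when $\pi_{(k)}$ lies in the window. By (F4),

$$\frac{\lambda'}4\le\operatorname{Var}\varphi(\pi_{(k)})\le\frac n4\cdot\frac{36}{nw^2}(\lambda-\lambda').$$

This bounds $w$ as required. ■

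The next lemma says that a large maximum is rarely isolated.

**Lemma 2.** *Let $k\le|A|$, $L\ge1$, $\Lambda=L+\log k$ and $r\ge C\sqrt\Lambda$. Then*

$$P_Y\big(r\le\pi_{(1)}\le3r\ \text{ and }\ \pi_{(1)}-\pi_{(k)}>C\Lambda/r\big)\le e^{-L}.$$

*Proof.* We may assume $r\le\sqrt n$, since otherwise the event is empty. Put $d=\lceil384n\Lambda/r^2\rceil$, so that $d\le385n\Lambda/r^2\le n/4$. Obtain $Y'$ from $Y$ by $d$ independent swaps as in (F4). The pair $(Y,Y')$ is exchangeable.

Because the scores sum to zero, one swap multiplies $z_\alpha$ by $1-2/n$ in conditional expectation. Put $\beta=(1-2/n)^d$, so that $d/n\le1-\beta\le2d/n$, and put $w=rd/(4n)$. Given $Y$, Azuma's inequality shows that each gene satisfies

$$|\pi_\alpha(Y')-\beta\pi_\alpha(Y)|\le|z_\alpha(Y')-\beta z_\alpha(Y)|\le w,\tag{1}$$

except with probability $2e^{-w^2n/(8d)}\le2e^{-3\Lambda}$.

Let $S$ consist of the top $k$ genes at $Y$, and let $\alpha'$ be the top gene at $Y'$. Ties are broken in a fixed order. Apply (1) to the genes in $S$, and apply it to $\alpha'$ with $Y$ and $Y'$ interchanged. All these inequalities hold except with probability $2(k+1)e^{-3\Lambda}\le e^{-L}$.

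Suppose that they hold and that $u=\pi_{(1)}(Y)\in[r,3r]$. Then

$$u':=\pi_{\alpha'}(Y')\ge\beta u-w\ge7r/16.$$

If $\alpha'$ belonged to $S$, it would satisfy (1) in both directions. This would give $u'\le\beta(\beta u'+w)+w$, hence $u'\le w/(1-\beta)\le r/4$, a contradiction. So $\alpha'\notin S$, and

$$\pi_{(k)}(Y)\ge\pi_{\alpha'}(Y)\ge\beta^2u-2w\ge u-13rd/n\ge u-C\Lambda/r.\qquad■$$

When the maximum is moderate, it controls other correlations with the labels. Define $\rho(x)=E_Y\max_\alpha z_\alpha(x,Y)\ge0$ and

$$\Psi(x,Y)=\max_\alpha\sup_u\Big|\frac1n\sum_l\tilde Y_l\,h(x_{l\alpha},u)\Big|.$$

Averaging over $u=x_{i\alpha}$ shows that $|z_\alpha|\le\sqrt n\,\Psi$.

**Lemma 3.** *Let $L\ge1$, and let $\gamma\in(0,1]$ satisfy $\gamma^2\ge(\rho(x)+\sqrt L)/\sqrt n$. Let $w\in[0,1]^n$ satisfy $\|w\|_2\le R$. With probability at least $1-Ce^{-L}$ over $Y$,*

$$\max_\alpha\Big|\sum_iw_i\tilde Y_is_{\alpha i}\Big|\le CR\gamma\sqrt n\qquad\text{and}\qquad\Psi\le C\gamma.$$

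*Proof.* We first claim that, for $\ell$-Lipschitz maps $\varphi_i:[-1,1]\to[-1,1]$ with $\ell\ge1$, and for $L'\ge1$,

$$\max_\alpha\Big|\frac1n\sum_i\tilde Y_i\varphi_i(s_{\alpha i})\Big|\le C\big(\ell\gamma^2+\sqrt{L'/n}\big)\tag{2}$$

with probability at least $1-2e^{-L'}$.

For a finite $\mathcal V\subset[-1,1]^n$, write $\mathcal M(\xi)=E\max_{v\in\mathcal V}\sum\xi_iv_i$. Let $B_i$ be independent Bernoulli variables with mean $\bar y$. Changing $|\sum B_i-n\bar y|$ randomly chosen entries of the surplus type turns $B$ into a copy of $Y$. Hence $|\mathcal M(\tilde Y)-\mathcal M(B-\bar y)|\le\sqrt n/2$.

Centred two-point laws with nested ranges are increasing in the convex order. Therefore $\theta\mathcal M(e)\le\mathcal M(B-\bar y)\le\mathcal M(e)$. Applying these comparisons before and after (F5) gives

$$E\max_\alpha\sum_i\tilde Y_i\varphi_i(s_{\alpha i})\le C\ell\sqrt n\,(\rho(x)+1).$$

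The same holds for $-\varphi_i$, and (F1) yields (2).

For the first assertion, put $w_*=R/(\gamma\sqrt n)$. The weights above $w_*$ sum to at most $R^2/w_*=R\gamma\sqrt n$. For the remaining weights, use (2) with $\varphi_i(s)=1\{w_i\le w_*\}\,w_is/w_*$ and $L'=L$. They contribute at most $Cnw_*\gamma^2=CR\gamma\sqrt n$.

For the difference of means, the second assertion follows from (2) with $\varphi_i(s)=s$. For the Wilcoxon statistic, it suffices to bound $n^{-1}|\sum_{l\in H}\tilde Y_l|$ over the sets $H=\{l:x_{l\alpha}>u\}$. Put $b=1-2|H|/n$. We have $s_{\alpha l}\le b$ for $l\notin H$, whereas for $l\in H$,

$$s_{\alpha l}\ge b+n^{-1}\#\{j\in H:x_{j\alpha}\le x_{l\alpha}\}.$$

So $\min\{1,(s_{\alpha l}-b)_+/\gamma\}$ equals $1\{l\in H\}$ for all but at most $\gamma n$ indices. Apply (2) to these $n+1$ ramp functions, with $\ell=1/\gamma$ and $L'=L+\log(n+1)$. Since $\sqrt{L'/n}\le2\gamma$, the assertion follows. ■

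## 4 Controlling a single permutation distribution

We now let the data vary. The following coupling is of the kind introduced by Marton [12], with an exponential estimate in the manner of Dembo [6]. We include the proof because we need its sequential structure.

**Lemma 4.** *Suppose that $P(X\in B)\ge e^{-L}$. One can construct, for $i=1,\dots,n$ in turn, weights $w_i\in[0,1]$, a set $D$ and samples $X_i'$ with the following properties.*

1. *Almost surely $X'\in B$, and $X_i'=X_i$ for $i\notin D$.*
2. *Given $X$ and the first $i-1$ steps, $i$ belongs to $D$ with probability $w_i$.*
3. *$P(\sum_iw_i^2>22L)\le e^{-L}$.*

*Proof.* Under the law of $X$ conditioned on $B$, consider the $i$th sample given that the earlier ones are $X_1',\dots,X_{i-1}'$. Let $r_i$ be its density with respect to the law of $X_i$, and put $w_i=(1-r_i(X_i))_+$. With probability $w_i$, place $i$ in $D$ and draw $X_i'$ from the density proportional to $(r_i-1)_+$. Otherwise set $X_i'=X_i$.

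Given only the first $i-1$ steps, $X_i'$ has density $r_i$. Thus $X'\in B$ and $\prod_ir_i(X_i')=1/P(X\in B)$. Under the same conditioning, put $v=Ew_i^2$. Then

$$E\,r_i(X_i')^{-1/2}=1-\tfrac12E\big(1-\sqrt{r_i(X_i)}\big)^2\le1-\frac v8,\qquad Ee^{2w_i^2/17}\le1+\frac v8.$$

By Cauchy–Schwarz, $e^{w_i^2/17}r_i(X_i')^{-1/4}$ has conditional mean at most one. Multiplying over $i$ gives $E\exp(\sum w_i^2/17)\le e^{L/4}$, and Markov's inequality finishes the proof. ■

Put $\rho=E\,\pi_{(1)}(X,Y)$. This is the only measure of the size of the pattern class that we need.

**Theorem 1.** *Let $T=\max_{j\le k}(\pi_{(j)}-b_j)$, with fixed $b_j\in\mathbb R\cup\{\infty\}$ that are not all infinite. Write $F_X(t)=P_Y(T>t)$ and $F(t)=EF_X(t)$. Let $L\ge1$ and $\Lambda=L+\log k$, and suppose that*

$$\omega=\Big(\frac{L(\rho+\Lambda)}{\sqrt n}\Big)^{1/2}\le c.$$

*Then for each $t$, with probability at least $1-e^{-L}$,*

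$$F(t+C\omega)-e^{-L}\le F_X(t)\le F(t-C\omega)+e^{-L}.$$

*Proof.* Take any $B$ with $P(X\in B)\ge e^{-L}$, and construct $(X',D,w)$ by Lemma 4, independently of $Y$. If $|D|\le n/4$, go through $i\in D$ in order. Choose $j_i$ uniformly among the unused indices outside $D$, and swap the labels at $i$ and $j_i$. Call the result $Y'$. If $|D|>n/4$, set $Y'=Y$. In either case the swaps are independent of $Y$, so $Y'$ is uniform and independent of $(X,X')$.

We shall show that

$$P\big(T(X',Y')<T(X,Y)-C\omega\big)\le Ce^{-L}.\tag{3}$$

Outside an event of probability $Ce^{-L}$, Lemma 4, (F2) and (F1) give

$$\|w\|_2^2\le22L,\qquad\sum_iw_i\le\sqrt{22Ln},\qquad|D|\le C\sqrt{Ln}\le\frac n4,\qquad\rho(X)\le\rho+C\sqrt L.$$

Conditionally on the coupling, Lemma 3 then applies with $\gamma=C\omega/\sqrt L$. After discarding a further event of probability $Ce^{-L}$, we have

$$\max_\alpha\Big|\sum_iw_i\tilde Y_is_{\alpha i}(X)\Big|+|D|\,\Psi(X,Y)\le C\omega\sqrt n.\tag{4}$$

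Consider one gene, with scores $s$ at $X$ and $s'$ at $X'$. For $l\notin D$,

$$s_l'-s_l=\frac1n\sum_{i\in D}\big[h(X_{l\alpha},X'_{i\alpha})-h(X_{l\alpha},X_{i\alpha})\big].$$

Writing $\Psi=\Psi(X,Y)$, it follows that

$$\sqrt n\,[z(X',Y)-z(X,Y)]=\sum_{i\in D}\tilde Y_i(s_i'-s_i)+O\big(|D|\Psi+|D|^2/n\big).\tag{5}$$

The swap at $i$ adds $(\tilde Y_{j_i}-\tilde Y_i)(s_i'-s_{j_i}')$ to $\sqrt n\,z$. The average of this term over all $n$ values of $j_i$ is $-\tilde Y_is_i'-z(X',Y)/\sqrt n$. Excluding at most $2|D|$ indices alters that average by $O(|D|/n)$. Also $|z(X',Y)|/\sqrt n\le\Psi+2|D|/n$. Hence

$$\sqrt n\,[z(X',Y')-z(X',Y)]=-\sum_{i\in D}\tilde Y_is_i'+M'+O\big(|D|\Psi+|D|^2/n\big).\tag{6}$$

Here, given $(X,X',D,Y)$, the term $M'$ is a sum of $|D|$ martingale differences bounded by $4$.

When (5) and (6) are added, the new scores cancel. With $M=\sum_i(1\{i\in D\}-w_i)\tilde Y_is_i$, we obtain

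$$\sqrt n\,[z(X',Y')-z(X,Y)]=-\sum_iw_i\tilde Y_is_i-M+M'+O\big(|D|\Psi+|D|^2/n\big).$$

Given $(X,Y)$, the sum $M$ is a martingale with predictable variation at most $\sum w_i$.

We need bounds on $M$ and $M'$ only for the top $k$ genes at $(X,Y)$, and these genes are fixed under both conditionings. By (F2) and Azuma's inequality, all of them satisfy

$$|M|+|M'|\le C\big(\Lambda^{1/2}(Ln)^{1/4}+\Lambda\big)\le C\omega\sqrt n,$$

outside a further event of probability $Cke^{-\Lambda}=Ce^{-L}$. Together with (4) and $|D|^2/n\le CL$, this shows that each of these genes moves by at most $C\omega$. So none of $\pi_{(1)},\dots,\pi_{(k)}$ falls by more than $C\omega$, which proves (3).

Now let $\Delta=C\omega$ be the shift in (3). Choose $a$ with

$$P(F_X(t)<a)\le e^{-L}\le P(F_X(t)\le a),$$

and take $B=\{x:F_x(t)\le a\}$. By (3),

$$F_X(t+\Delta)\le a+f(X),\qquad\text{where }f\ge0\text{ and }Ef(X)\le Ce^{-L}.$$

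Taking expectations gives $a\ge F(t+\Delta)-Ce^{-L}$. This is a lower bound for $F_X(t)$ with probability at least $1-e^{-L}$.

In the other direction, $a\le F(t)+e^{-L}$. Markov's inequality then gives $F_X(t+\Delta)\le F(t)+2e^{-L/2}$ with probability at least $1-Ce^{-L/2}$. Use this bound at $t-\Delta$, and replace $L$ throughout by a constant multiple. ■

## 5 Controlling all thresholds at once

For Sections 5–7, fix $\delta\in(0,1/2]$ and put

$$k_*=\max\mathcal K,\qquad L=\log\frac\kappa{p\delta},\qquad\Lambda=L+\log k_*,\qquad\omega=\Big(\frac{L(\rho+\Lambda)}{\sqrt n}\Big)^{1/2}.$$

We assume that all permutations are used, or that

$$m\ge CL\kappa^2/(p^2\delta^4).\tag{7}$$

**Lemma 5.** *Each of the following conclusions holds with probability at least $1-\delta/2$, simultaneously for $k\in\mathcal K$ and $\lambda\in[\lambda_0,p]$.*

*(a) If $\omega\le c$, then $|\hat q_k(\lambda)-q_k(\lambda)|\le C\omega+\delta/4$.*

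*(b) If $\rho\ge C\sqrt\Lambda$, then $|\hat q_k(\lambda)-\hat q_{k_*}(\lambda)|\le C\Lambda/\rho+\delta/4$.*

*Proof.* Put $\eta=10^{-4}\delta^2\lambda_0$, and choose $L'\le CL$ with $e^{-L'}\le\delta\eta/(8\kappa)$. By Lemma 1, the interval

$$I_k(\lambda)=[\,q_k^X(\lambda+2\eta),\ q_k^X(\lambda-2\eta)\,]$$

has length at most $6/\sqrt n+\delta/4$. Note that $1/\sqrt n$ is at most $\omega$, and also at most $\Lambda/\rho$.

The events $\{\pi_{(k)}>t\}$ form at most $\kappa$ nested families, indexed either by $k$ or by the possible values of the statistic. By (F3) and (7), except with probability $\delta/4$,

$$q_k^X(\lambda+\eta)\le\hat q_k(\lambda)\le q_k^X(\lambda-\eta)\quad\text{for all }k,\lambda.\tag{8}$$

In particular, $\hat q_k(\lambda)\in I_k(\lambda)$.

(a) Let $\Delta=C\omega$ be the shift in Theorem 1 for $L'$ and $k_*$. For each multiple $\mu\in(\eta,1)$ of $\eta$, the quantiles $q_k(\mu)$ take at most $\kappa$ values $t$. Apply Theorem 1 to $\pi_{(k)}$ at $t+\Delta$ for the smallest $k$ with $q_k(\mu)=t$, and at $t-2\Delta$ for the largest. These applications fail with total probability at most $(2\kappa/\eta)e^{-L'}\le\delta/4$. Otherwise, monotonicity in $k$ gives, for all $k\in\mathcal K$,

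$$q_k^X(\mu+\eta)-\Delta\le q_k(\mu)\le q_k^X(\mu-\eta)+2\Delta.$$

Rounding $\lambda$ up and down to the grid shows that $q_k(\lambda)$ lies within $2\Delta$ of $I_k(\lambda)$. This proves (a).

(b) By (F1), $\pi_{(1)}\in[\rho/2,3\rho/2]$ except with probability $e^{-L'}$. By Lemma 2, the event $\pi_{(1)}-\pi_{(k_*)}>C\Lambda/\rho$ then has joint probability at most $2e^{-L'}\le\delta\eta/4$. By Markov's inequality, its $P_Y$-probability is at most $\eta$, except with probability $\delta/4$ over $X$. In that case (8) gives

$$\hat q_{k_*}(\lambda)\le\hat q_k(\lambda)\le q^X_{k_*}(\lambda-2\eta)+C\Lambda/\rho.$$

Both $\hat q_{k_*}(\lambda)$ and $q^X_{k_*}(\lambda-2\eta)$ lie in $I_{k_*}(\lambda)$, so (b) follows. ■

## 6 A uniform bound on the $k$-FWER

Part (a) of Lemma 5 is strong when $\rho$ is small, and part (b) when it is large. Balancing them removes $\rho$, and with it all reference to the pattern class. This gives the main result.

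**Theorem 2.** *Let $\sigma(X,k)$ be the self-calibrated thresholds of Definition 1. Suppose that $\epsilon_0=(L\Lambda/\sqrt n)^{1/3}\le c$, and choose the margin*

$$\epsilon=C\Big(\frac{L\,(L+\log k_*)}{\sqrt n}\Big)^{1/3}+\delta.$$

*Then, for every number of genes and every distribution allowed in Section 2,*

$$P\Big(\exists k\in\mathcal K:\ \#\{\alpha\in A_0:\pi_\alpha(X,y)\ge\sigma(X,k)+\epsilon\}\ge k\Big)\le p+\delta.\tag{9}$$

*If $\omega\le c$, then (9) also holds with $\epsilon=C\omega+\delta$.*

*Proof.* We first find a deterministic, totally ordered family $\mathcal B\subset\mathbb R^{\mathcal K}$ such that, with probability at least $1-\delta/2$, some $b\in\mathcal B$ satisfies

$$\sigma(X,k)\le b_k<\sigma(X,k)+\epsilon\quad\text{for all }k\in\mathcal K.\tag{10}$$

Suppose that $\rho\le\Lambda/\epsilon_0$. Then $\omega^2\le2\epsilon_0^2$, and Lemma 5(a) applies. Let $\Delta$ be its error bound, and let $\mathcal B$ consist of the vectors $(q_k(\lambda)+\tau+\Delta)_k$. The member with $\lambda=\hat\lambda$ satisfies (10). The same family serves for the last sentence of the theorem.

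Suppose instead that $\rho>\Lambda/\epsilon_0$. Then Lemma 5(b) applies, with error at most $C\epsilon_0+\delta/4$. Let $\mathcal B$ consist of all constant vectors. The constant $\max_k\sigma(X,k)$ satisfies (10).

For $b\in\mathcal B$, let $E_b(x)$ be the set of rearrangements $Y$ for which, for some $k\in\mathcal K$, at least $k$ null genes have $\pi_\alpha(x,Y)>b_k$. These sets are nested. Let $W(x)$ be the union of those with $P_Y(E_b(x))\le p+\delta/4$. There are finitely many rearrangements, so $P_Y(W(x))\le p+\delta/4$.

The set $W(x)$ depends only on the null genes, and permuting the samples permutes its elements accordingly. The null subvectors are exchangeable, so

$$P(y\in W(X))=E\,P_Y(W(X))\le p+\delta/4.$$

If $b$ satisfies (10), then $P_m(E_b)\le p$ by admissibility. By (F3), except with probability $\delta/4$, every $b\in\mathcal B$ with $P_m(E_b)\le p$ has $E_b\subseteq W(X)$. Finally, the event in (9) together with (10) implies $y\in E_b$. Adding the three probabilities gives $\delta/2+\delta/4+(p+\delta/4)=p+\delta$. ■

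*Remark 1.* For the Wilcoxon statistic with $p$ fixed, take $\delta=n^{-1/6}$. Then $L=O(\log n)$. The margin is $O(n^{-1/6}\log^{2/3}n)$ when $k_*$ is polynomial in $n$, and it tends to zero whenever $\log k_*=o(\sqrt n/\log n)$. If $|\mathcal K|$ is bounded, letting $\delta$ decrease slowly shows that $\log k_*=o(\sqrt n)$ is enough.

*Remark 2.* The probability in (9) is over $X$ and $G_m$, but the event $y\in W(X)$ does not involve $G_m$. Apply Markov's inequality to the other two events. For each fixed data distribution, with probability at least $1-\sqrt\delta$ over $G_m$, the error probability given $G_m$ is then at most $p+2\sqrt\delta$.

## 7 The false discovery proportion and the power

Outside the event in (9), every set $S\subseteq A$ satisfies

$$|S\cap A_0|\le\min_{k\in\mathcal K}\Big(k-1+\#\{\alpha\in S:\pi_\alpha(X,y)<\sigma(X,k)+\epsilon\}\Big).$$

As in [2, 5], division by $|S|$ bounds the false discovery proportion, even when $S$ is chosen from the data.

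To assess power, consider an oracle that knows the joint law of all statistics under shuffled labels, and therefore knows the curves $q_k(\lambda)$. When all genes are null, this is the true law of the observed statistics.

**Theorem 3.** *Suppose that $\omega\le c$. Choose $\Delta\ge C\omega+\delta/4$ and $\tau=2\Delta$. Let $\lambda^*\in(0,p]$ be any fixed level with*

$$P\big(\exists k\in\mathcal K:\pi_{(k)}(X,Y)>q_k(\lambda^*)\big)\le p-\delta.$$

*Then, with probability at least $1-\delta$, we have $\sigma(X,k)\le q_k(\lambda^*)+3\Delta$ for all $k\in\mathcal K$.*

*Proof.* We work on the event of Lemma 5(a). If $\lambda^*<\lambda_0$, the claim follows from the admissibility of $\lambda_0$. Otherwise $\hat q_k(\lambda^*)+\tau\ge q_k(\lambda^*)+\Delta$.

Apply Theorem 1 to $T=\max_{k\in\mathcal K}(\pi_{(k)}-q_k(\lambda^*))$, and then apply (F3). Except with probability $\delta/2$, they give $P_m(T>\Delta)\le p$. So $\lambda^*$ is admissible, and

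$$\sigma(X,k)\le\hat q_k(\lambda^*)+2\Delta\le q_k(\lambda^*)+3\Delta.\qquad■$$

By (F1), $\rho\le C\sqrt{\log(2|A|)}$, so $\Delta$ can be chosen without knowing the distribution. Suppose that $|\mathcal K|$ is bounded, $\log k_*=o(\sqrt n)$ and $\log|A|=o(n)$. Letting $\delta$ decrease slowly, the valid thresholds $\sigma+\epsilon$ then exceed the oracle's by at most $o(1)$, under arbitrary dependence.

## 8 A matching lower bound

The cube root in Theorem 2 came from balancing two different arguments. We now show that it is the correct order.

**Theorem 4.** *Given $p\in(0,1/2]$ and $\nu>0$, there are $c,C>0$ with the following property. Let $n$ be even, $m\ge C$ and $C\le\log k\le c\sqrt n$. There are a set $\mathcal K\subseteq\{1,\dots,k\}$ with $|\mathcal K|\le C$, and a model as in Section 2, for which the one-sided rule with $\tau=0$ and margin*

$$\epsilon=c\Big(\frac{\log k}{\sqrt n}\Big)^{1/3}$$

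*incurs the event in (9) with probability at least $1-\nu$. The labels are balanced, the genes are binary, and samples with the same label are identically distributed.*

*Proof.* Consider any sequence with $m\to\infty$ and integers $v$ such that

$$v/n\to0,\qquad H:=v^{3/2}/n\to\infty.$$

We construct models with $\log\max\mathcal K\le C_1H$ in which a margin $c_1\sqrt{v/n}$ fails, with a probability whose lower limit exceeds $1-\nu$. The constants $c_1$, $C_1$ and $|\mathcal K|$ will depend only on $p$ and $\nu$. The theorem then follows by taking $v=\lfloor(n\log k/C_1)^{2/3}\rfloor$, since its failure for all $c$ and $C$ would produce such a sequence.

*Constants.* Let $K$ be a large integer, $u=\sqrt{2\log K}$ and $\eta=p/(10K)$. Let $\xi_\ell,\zeta_\ell,\xi_\ell',\zeta_\ell'$, for $\ell\le K$, be independent standard normal variables. Write $P'$ for probability over the primed variables, and put

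$$\Phi=\max_\ell(\xi_\ell+\xi_\ell'+2\zeta_\ell')-2.5u,\qquad\beta=P'(\Phi>0).$$

We have $E\beta\le K^{1-6.25/6}\to0$ and $P(\xi_\ell>0.7u,\ \zeta_\ell>0.7u)=K^{-0.98-o(1)}$ as $K\to\infty$. So we can fix $K$ such that $u\ge200$, $K^{-1.09}\le\eta$, and with probability greater than $1-\nu$,

$$\beta<p/2\quad\text{and}\quad\min(\xi_\ell,\zeta_\ell)>0.7u\ \text{ for some }\ell.\tag{11}$$

Choose $b\ge1$ such that the event $\mathcal E=\{\max_\ell|\xi'_\ell+\zeta'_\ell|<b/2\}$ has probability at least $1-\eta$. Put $d=\eta/K$ and $\gamma=d/((K+1)b)$. Under $P'$ the density of $\Phi$ is at most $K$, so

$$P'(\Phi>-d)\le\beta+\eta.\tag{12}$$

*Samples.* Independently of its label, each sample joins each of the disjoint classes $U_1,\dots,U_K$ with probability $2v/n$, and otherwise joins none. Let $U_\ell^j$ be the part of $U_\ell$ with true label $j$. Write $e_i=2Y_i-1$ and $e(U)=\sum_{i\in U}e_i$. We reuse the symbols above for

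$$\xi_\ell=\frac{|U_\ell^1|-v}{\sqrt v},\quad\zeta_\ell=\frac{v-|U_\ell^0|}{\sqrt v},\quad\xi_\ell'=\frac{e(U_\ell^1)}{\sqrt v},\quad\zeta_\ell'=\frac{e(U_\ell^0)}{\sqrt v}.$$

By the multinomial and hypergeometric central limit theorems, these converge to independent standard normal variables, the primed ones conditionally on the classes. Since $m\to\infty$, the $P_m$-probabilities of the polyhedral events below differ from their $P'$-probabilities by $o_P(1)$.

Code the two values of each gene as $\pm1$. Then $4\sqrt n\,z_\alpha=\sum_ie_iX_{i\alpha}$. Put $t=v+2.5u\sqrt v$, and measure statistics and thresholds on the scale

$$\tilde\pi_\alpha=(4\sqrt n\,z_\alpha-t)/\sqrt v.$$

We take $\mathcal K=\{k_1,\dots,k_K\}$, where $k_\ell=Q^\ell$ and $Q=\lceil e^{C_2H}\rceil$ for a large constant $C_2$.

*Non-null genes.* A gene in the $\ell$th non-null family has independent fair signs on $U_\ell^1$, equals $+1$ on $U_\ell^0$, and equals $-1$ elsewhere. Take so many that, with probability tending to one, every sign pattern on $U_\ell^1$ occurs at least $k_K$ times. Since $\sum e_i=0$, the largest value of $\sum e_iX_{i\alpha}$ in this family is

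$$|U_\ell^1|+e(U_\ell^1)+2e(U_\ell^0).$$

Thus the largest non-null $\tilde\pi_\alpha$ is $\Phi$, and $\tilde\pi_{(k)}\ge\Phi$ for every $k\in\mathcal K$.

*Null genes.* The $\ell$th null family has $J_\ell$ genes, each repeated $k_\ell$ times. Before repetition, and given the classes, all entries are independent. They have mean $\gamma$ on $U_\ell$ and mean zero elsewhere. The joint law of all these genes does not depend on the label.

To choose $J_\ell$, put $r=\lceil\sqrt n\rceil$, so that $\sqrt v\ll r\ll v$. Let $Z$ be a sum of $n-4r$ independent signs. Of these, $v-r$ have mean $\gamma$, another $v-r$ have mean $-\gamma$, and the rest are fair. Let $t_\ell$ be an even integer nearest to $t-\ell b\gamma\sqrt v$, and put

$$J_\ell=\lceil H/P(Z\ge t_\ell)\rceil.$$

The function $\phi(x)=-\log P(Z\ge x)$ is convex on the even integers, because Bernoulli sums are log-concave. By symmetry $\phi(0)\le\log2$. Hoeffding's inequality and the usual binomial lower bound give $x^2/(2n)\le\phi(x)\le Cx^2/n$ for $\sqrt n\le x\le n/8$. Comparing slopes over $[0,t_\ell]$ and $[t_\ell,2t_\ell]$ shows that $\phi$ has a supporting slope $\vartheta\asymp v/n$ at $t_\ell$. Hence

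$$P(Z\ge t_\ell+x)\le e^{-\vartheta x}P(Z\ge t_\ell)\quad\text{for all real }x.\tag{13}$$

With probability tending to one, each label occurs between $v-r$ and $v+r$ times in $U_\ell$. This holds both for $Y$ and for $y$. Given the classes and labels, a gene's sum $\sum e_iX_{i\alpha}$ then splits into a copy of $Z$ and an independent remainder. The remainder consists of $4r$ signs with total mean $\gamma e(U_\ell)$.

Some gene has $Z\ge t_\ell$, except with probability $e^{-H}$. The remainder of the first such gene is within $o_P(\sqrt v)$ of its mean. Conversely, by (13) and Hoeffding's lemma, the expected number of the $J_\ell$ genes with sum at least $t_\ell+\gamma e(U_\ell)+x\sqrt v$ is at most

$$2H\exp\big(2r\vartheta^2-\vartheta x\sqrt v\big)=\exp\big(-\vartheta\sqrt v\,(x+o(1))\big),\qquad\vartheta\sqrt v\asymp H.\tag{14}$$

The largest $\tilde\pi_\alpha$ in the family is therefore $N_\ell+o_P(1)$, where

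$$N_\ell=\gamma(\xi'_\ell+\zeta'_\ell-\ell b).$$

At the true labels, it is $\gamma(\xi_\ell+\zeta_\ell-\ell b)+o_P(1)$.

On $\mathcal E$ we have $-d<N_K<\dots<N_1<-\gamma b/2$. On this event, (14) shows that fewer than $Q$ null genes exceed $-d$ before repetition, apart from an event of vanishing probability. The families before the $\ell$th then supply fewer than $k_\ell$ values above $-d$. So, on $\mathcal E$,

$$\Phi\le\tilde\pi_{(k_\ell)}\le\max\{\Phi,\ N_\ell+o_P(1)\}.\tag{15}$$

By Markov's inequality, the exceptional events in this argument have $P_m$-probability $o_P(1)$.

*Calibration.* Assume (11), and put $\lambda=\beta+4\eta<p$. By (15),

$$P_m(\tilde\pi_{(k_\ell)}>0)\le\beta+\eta+o_P(1).$$

With probability tending to one, every $\lambda$-quantile is therefore at most zero. Each of the $K$ exceedance events then contains $\{\Phi>0\}$ and has $P_m$-probability at most $\lambda$. Their union has $P_m$-probability at most $\beta+4K\eta+o_P(1)\le0.9p+o_P(1)$. Thus $\lambda$ is admissible with probability tending to one.

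Take $\ell$ as in (11). If $\Phi\le0$ and $\xi'_\ell+\zeta'_\ell>1.38u$, then $\xi'_\ell+2\zeta'_\ell\le1.8u$, and so

$$2\xi'_\ell+\zeta'_\ell=3(\xi'_\ell+\zeta'_\ell)-(\xi'_\ell+2\zeta'_\ell)>2.34u.$$

This has $P'$-probability at most $K^{-2.34^2/5}\le\eta$.

Put $a=\gamma(1.39u-\ell b)$, which exceeds $-d$. Combining the last estimate with (12), (15) and the bound on $\mathcal E^c$ gives

$$P_m(\tilde\pi_{(k_\ell)}>a)\le\beta+3\eta+o_P(1).$$

The self-calibrated threshold for $k_\ell$ is therefore at most $a$, with probability tending to one. At the true labels, however, $k_\ell$ copies of a null gene reach

$$\gamma(1.4u-\ell b)-o_P(1)\ge a+2\gamma-o_P(1).$$

They are all rejected despite a margin of $\gamma$. On the original scale this margin is $(\gamma/4)\sqrt{v/n}$. Since $\log k_K=O(H)$, the construction is complete. ■

## 9 Discussion

Self-calibration was proposed in [15] and [5]. Theorem 5 of [5] is stated for arbitrary data-dependent thresholds. The averaging argument behind it, however, needs the thresholds and the null statistics to be jointly invariant, which is not guaranteed when non-null genes enter the thresholds. Blanchard, Neuvial and Roquain, in the preprint of [2], and Hemerik, Solari and Goeman [11] pointed out this gap for the method of [15]. They proved exact control for ordered families of curves fixed in advance, and the last part of our proof of Theorem 2 uses that argument. Blain, Thirion and Neuvial [1] obtain such a family from training data. Theorem 2 applies to the original rule, with no training data or sample splitting.

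Two other lines of work are close to ours. Meinshausen, Maathuis and Bühlmann [16] compare the Westfall–Young procedure with an oracle under block independence and sparsity. Theorem 3 needs neither assumption and covers many values of $k$ at once. The conclusions differ in form: their oracle also knows the null set, and they measure the loss in level, whereas we measure it in the threshold.

The second line is Gaussian approximation for maxima [4] and for the $k$th largest coordinate [9, 17]. It can show that a resampling distribution is nearly deterministic, but its error bounds grow with the dimension. Theorem 1 makes no comparison with a Gaussian law, and remains informative whenever $\rho+\log k=o(\sqrt n)$. Theorem 2 has no condition on the dimension at all. Restricting $\mathcal K$ was introduced in [5] to gain power, and it also turns out to be what makes such a guarantee possible.

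Two ingredients have precedents beyond those already cited. The scale $(\rho/\sqrt n)^{1/2}$ is familiar from the self-bounding property of conditional Rademacher averages [3]. That property concerns the mean of a maximum, whereas we need the distribution of order statistics, which are not convex. Lemma 2 is related in spirit to the multiple peaks phenomenon for Gaussian fields [8].

The results have limits. The constants are unoptimised, and the proofs do not give a useful numerical margin for a study with a few dozen samples. The upper and lower bounds differ by logarithmic factors. The lower bound uses tied data, very many genes and a set $\mathcal K$ that is not an interval, so smaller margins may suffice in narrower models. Studentised statistics on unbounded data are not covered.

## 10 Conclusions

A uniform bound on the $k$-FWER can learn its threshold curve from the data it tests, for any number of hypotheses and any dependence between them. For $\log\max\mathcal K$ between a large constant and a small multiple of $\sqrt n$, the worst-case price is a margin of order $(\log\max\mathcal K/\sqrt n)^{1/3}$, up to logarithms. It remains open whether a margin computed from the data can give the same guarantee at small sample sizes.
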